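# Eigenvalue Bounds for the Scaled Iterate of Interior-Point Methods over Arbitrary Convex Cones

Claude

*Autonomous unpublished manuscript*

*In semidefinite programming, the proximity measure $\delta=\|I-V\|$ confines the eigenvalues of the scaled iterate $V$ to $[1-\delta,1+\delta]$. Both $\delta$ and the extreme eigenvalues can be defined for any logarithmically homogeneous self-concordant barrier, and we ask how much of this estimate survives. There is a sharp threshold. For $\delta\le1$ the extreme eigenvalues lie in $[1-\delta,1+4\delta]$, whereas on any larger neighborhood no upper bound holds uniformly over barriers. The classical measure $J=\|V^{-1}-V\|^2$ behaves differently: at every distance from the central path, the squared extreme eigenvalues and their reciprocals are at most $\sqrt2(1+J)$. It follows that Tunçel's scaling measure is at most $5$ for every barrier, improving the general bound $9\vartheta(\vartheta-1)$, where $\vartheta$ is the barrier parameter. From a strictly feasible start, the factor $\vartheta^{5/2}$ in the associated potential-reduction bound thus becomes $\sqrt\vartheta$.*

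**Keywords:** *Interior-point algorithm, Proximity measure, Self-concordant barrier, Primal-dual scaling, Polynomial complexity.*

## 1. Introduction

We consider the conic problem

$$\min\{\langle c,x\rangle : Ax=b,\ x\in K\},\qquad (P)$$

together with its dual

$$\max\{b^Ty : A^Ty+s=c,\ s\in K^*\},\qquad (D)$$

where $A$ has full row rank and $K$ is a closed, pointed convex cone with nonempty interior. For semidefinite programming (SDP), Mansouri, Siyavash and Zangiabadi [7] analyzed an infeasible algorithm based on Darvay's direction [2]. They scale the iterates to a common matrix $V$ and measure proximity by $\delta=\|I-V\|$, in place of the classical quantity $J=\|V^{-1}-V\|^2$. Their bound for the feasibility step uses both halves of the estimate

$$1-\delta\le\lambda_i(V)\le1+\delta \tag{1}$$

(Lemma 8.3 in [7]), and they propose general convex optimization as a further topic.

A general cone has no matrix $V$. Nevertheless, $\delta$, $J$, $\lambda_{\min}(V)$ and $\lambda_{\max}(V)$ can be expressed through the barrier alone, the last two as ratios of Hessians at two points. This raises the question studied here: *does proximity still control the spectrum when there is no spectral theorem?*

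The basic comparison of Hessians applies only inside a Dikin ellipsoid [11]. It yields $\lambda_{\max}\le1/(1-\delta)$, which degenerates as $\delta\to1$. Integration along a segment yields $\lambda_{\max}^2\le\exp\sqrt J$. Better long-range estimates are known for self-scaled barriers [12], hyperbolic barriers [5] and barriers with negative curvature [1].

The same issue governs the measure $\xi_F$ of Tunçel [15], whose algorithms take $O(\xi_F\sqrt\vartheta\log(1/\varepsilon))$ iterations. Dahl, Tunçel and Vandenberghe [1] recently proved $\xi_F\le4/3$ under negative curvature. For general barriers they record Øbro's bound $\xi_F\le9\vartheta(\vartheta-1)$, valid for $\vartheta\ge2$, and improve it for some variants of the measure. To our knowledge, no general bound independent of $\vartheta$ was known.

Here we prove the following for logarithmically homogeneous self-concordant barriers.

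1. If $\delta\le1$, then $1-\delta\le\lambda_{\min}\le\lambda_{\max}\le\min\{1+4\delta,4\}$ (Theorem 4.4).
2. For each $\delta_0>1$, the condition $\delta\le\delta_0$ leaves $\lambda_{\max}$ unbounded as the barrier varies, even on one fixed three-dimensional cone (Theorem 5.3).
3. One always has $\lambda_{\max}^2,\ \lambda_{\min}^{-2}\le\sqrt2(1+J)$, and the constant cannot be lowered below $4/3$ (Theorem 6.2).
4. One always has $\xi_F\le5$, and a suitable scaling is given explicitly (Theorem 7.2).

The first and third results hold for every self-concordant function with positive definite Hessian.

We use the following notation. For a function $f$ with positive definite Hessian, $\|h\|_v=\langle f''(v)h,h\rangle^{1/2}$ is the local norm and $\|\cdot\|_v^*$ is its dual. The Frobenius norm is $\|\cdot\|$, and $\preceq$ is the Löwner order. Finally, $\omega(t)=t-\log(1+t)$ and $\omega_*(t)=-t-\log(1-t)$.

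## 2. Preliminaries on Self-Concordant Functions

Let $\Omega$ be an open convex set in a Euclidean space. We call $f\in C^3(\Omega)$ *self-concordant* if $f''\succ0$, $f$ tends to infinity at the boundary of $\Omega$, and $|f'''(v)[h,h,h]|\le2\|h\|_v^3$ for all $v$ and $h$. For $u,z\in\Omega$ put

$$B(u,z)=f(u)-f(z)-\langle f'(z),u-z\rangle,\qquad J(u,z)=\langle f'(u)-f'(z),u-z\rangle .$$

**Lemma 2.1.** (Section 4.1 in [9] and Section 2.4 in [11]) Let $f$ be self-concordant.

1) $|f'''(v)[k,h,h]|\le2\|k\|_v\|h\|_v^2$.

2) If $r=\|h\|_v<1$, then $v+h\in\Omega$ and $B(v+h,v)\le\omega_*(r)$. Moreover, $(1-r)\|k\|_v\le\|k\|_{v+h}\le\|k\|_v/(1-r)$ for all $k$.

3) For all $u,z\in\Omega$ and $r=\|u-z\|_z$, one has $B(u,z)\ge\omega(r)$ and $J(u,z)\ge r^2/(1+r)$.

4) The conjugate $f^*$ is self-concordant on $f'(\Omega)$. At $f'(v)$ its gradient is $v$ and its Hessian is $f''(v)^{-1}$.

**Lemma 2.2.** Let $J=J(u,z)$, and let $a$ be $\|u-z\|_v$ or $\|f'(u)-f'(z)\|_v^*$, where $v\in\{u,z\}$. Then

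$$a\le1+J,\qquad a^2\le J(2+J),\qquad a^2\le\tfrac43J(1+J).$$

**Proof.** Part 3) of Lemma 2.1, applied to $f$ or $f^*$, gives $J\ge a^2/(1+a)$. This quantity is at least $a-1$ and at least $(3a-1)/4$. Hence $1+a\le2+J$ and $1+a\le\frac43(1+J)$. Insert these bounds in $a^2\le J(1+a)$. □

By a *barrier* with parameter $\vartheta$ we mean a self-concordant function $F$ on $\operatorname{int}K$ such that $F(tx)=F(x)-\vartheta\log t$ for $t>0$. It is known [11] that $\vartheta\ge1$, that $-F'$ maps $\operatorname{int}K$ bijectively onto $\operatorname{int}K^*$, and that

$$F''(x)x=-F'(x),\qquad\langle -F'(x),x\rangle=\vartheta. \tag{2}$$

The function $F_*(s)=F^*(-s)$ is a barrier for $K^*$ with the same parameter.

## 3. Proximity Measures and Extreme Eigenvalues

For $u,z\in\Omega$ we define

$$\delta(u,z)^2=\sup_{v\in\Omega}\langle f'(v)-f'(z),u-v\rangle,\qquad \Lambda(u,z)=\max_{h\ne0}\frac{\|h\|_z}{\|h\|_u}. \tag{3}$$

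The choice $v=u$ shows that the supremum is nonnegative. It is the gap associated with Fitzpatrick's representation [3] of the monotone map $f'$.

Given a barrier $F$, interior points $x\in K$ and $s\in K^*$, and $\mu>0$, we take $f=F$ and determine $u$ and $z$ by

$$u=\frac{x}{\sqrt\mu},\qquad -F'(z)=\frac{s}{\sqrt\mu}. \tag{4}$$

Thus $u=z$ is the centering equation $s=-\mu F'(x)$. We write $\delta$, $B$ and $J$ for the values at $(u,z)$, and we put

$$\lambda_{\max}=\Lambda(u,z)^{1/2},\qquad\lambda_{\min}=\Lambda(z,u)^{-1/2}. \tag{5}$$

For $\mu=\langle s,x\rangle/\vartheta$, the numbers $B$ and $J$ are the functional and gradient proximity measures of [13]. The next lemma identifies our quantities with those in [7].

**Lemma 3.1.** Let $F=-\log\det$ and $X,S\succ0$. Let $D\succ0$ be the Nesterov-Todd scaling, so that $V=D^{-1}XD^{-1}/\sqrt\mu=DSD/\sqrt\mu$. Then

$$\delta=\|I-V\|,\quad J=\|V^{-1}-V\|^2,\quad\lambda_{\max}=\lambda_{\max}(V),\quad\lambda_{\min}=\lambda_{\min}(V).$$

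**Proof.** The map $H\mapsto D^{-1}HD^{-1}$ changes $F$ by a constant, so it preserves all four quantities. It sends $u$ to $V$ and $z=\sqrt\mu S^{-1}$ to $V^{-1}$. This gives the formula for $J$. For $W\succ0$ we have $W+W^{-1}\succeq2I$, and therefore

$$Tr\big((V-W^{-1})(V-W)\big)=Tr\big(V^2+I-V(W+W^{-1})\big)\le\|I-V\|^2,$$

with equality at $W=I$. Finally, in an eigenbasis of $V$,

$$\|H\|_{V^{-1}}^2=\sum_{i,j}\lambda_i\lambda_jH_{ij}^2,\qquad\|H\|_V^2=\sum_{i,j}\frac{H_{ij}^2}{\lambda_i\lambda_j}.$$

So the extreme values of $\|H\|_{V^{-1}}/\|H\|_V$ are $\lambda_{\min}(V)^2$ and $\lambda_{\max}(V)^2$. □

We first record what the local theory gives. For a barrier, the point $w$ in the following proof satisfies $F''(w)x=s$. It is thus a scaling point in the sense of [12], and the argument is of the kind used in [10].

**Lemma 3.2.** Let $f$ be self-concordant and $\delta=\delta(u,z)<1$. Then $\Lambda(u,z)$ and $\Lambda(z,u)$ are at most $(1-\delta)^{-2}$.

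**Proof.** Let $g=B(\cdot,z)$. By convexity, the function maximized in (3) satisfies $\langle g'(v),u-v\rangle\le g(u)-g(v)$. The sublevel sets of $g$ are closed, and they are bounded by Lemma 2.1. Hence a maximizer $w$ exists. Stationarity gives $f''(w)(u-w)=f'(w)-f'(z)$, so

$$\delta=\|u-w\|_w=\|f'(z)-f'(w)\|_w^*.$$

Apply part 2) of Lemma 2.1 to $f$ and to $f^*$. It shows that each of the norms $\|\cdot\|_u$ and $\|\cdot\|_z$ differs from $\|\cdot\|_w$ by a factor of at most $1/(1-\delta)$. □

## 4. An Upper Bound for $\lambda_{\max}$ when $\delta\le1$

Throughout this section $f$ is self-concordant. The condition $\delta\le1$ allows $u$ to approach the boundary, where $B$ and $J$ become infinite. We show that their divergent parts cancel in

$$E(u,z)=B(u,z)-\log\Big(1+\frac{J(u,z)}3\Big),$$

and that $E$ controls $\Lambda$.

**Lemma 4.1.** For all $v,z\in\Omega$ one has $E(v,z)\ge0$. Moreover, for $0<\sigma<1$,

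$$E(v,z)\ge\omega\big((1-\sigma)\|v-z\|_z\big)+\log\sigma. \tag{6}$$

**Proof.** Put $v_t=z+t(v-z)$, $\chi(t)=B(v_t,z)$ and $j(t)=J(v_t,z)=t\chi'(t)$. By Lemma 2.2,

$$tj'=j+t^2\chi''=j+\|v_t-z\|_{v_t}^2\le j(3+j).$$

Hence $j'/(3+j)\le\chi'$. Integration over $[0,1]$ gives $E(v,z)\ge0$.

Now let $p=v_{1-\sigma}$, $m=\chi'(1-\sigma)$ and $J=\chi'(1)$, so that $0\le m\le J$. We have

$$B(v,z)=B(p,z)+\sigma m+B(v,p),\qquad J(v,p)=\sigma(J-m).$$

Using $E(v,p)\ge0$ and $\sigma m\ge\log(1+\sigma m/3)$, we get

$$B(v,z)\ge B(p,z)+\log\Big(1+\frac{\sigma J}3\Big)\ge B(p,z)+\log\sigma+\log\Big(1+\frac J3\Big).$$

Since $B(p,z)\ge\omega(\|p-z\|_z)$, this proves (6). □

**Lemma 4.2.** If $r=\|h\|_u<1$, then

$$\tfrac12\big(E(u+h,z)+E(u-h,z)\big)\le E(u,z)+\omega_*(r)-2\log(1-r).$$

**Proof.** We have $B(u\pm h,z)=B(u,z)\pm\langle f'(u)-f'(z),h\rangle+B(u\pm h,u)$. The linear terms cancel in the average, so

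$$\tfrac12\big(B(u+h,z)+B(u-h,z)\big)\le B(u,z)+\omega_*(r). \tag{7}$$

The derivative of $J(\cdot,z)$ at $v$ in the direction $h$ is

$$\langle f''(v)h,v-z\rangle+\langle f'(v)-f'(z),h\rangle .$$

By Lemma 2.2, its absolute value is at most $2(1+J(v,z))\|h\|_v$. Therefore the derivative of $\log(1+J(\cdot,z)/3)$ is at most $2\|h\|_v$ in absolute value. At $v=u\pm th$ we have $\|h\|_v\le r/(1-tr)$. Integration gives

$$\log\Big(1+\frac{J(u\pm h,z)}3\Big)\ge\log\Big(1+\frac{J(u,z)}3\Big)+2\log(1-r).$$

Together with (7), this proves the lemma. □

**Lemma 4.3.** If $\delta(u,z)\le1$, then $E(u,z)\le1+\log3$.

**Proof.** Let $\chi(t)=B(z+t(u-z),z)$ and $J=J(u,z)$. Convexity gives $\chi'(t)\le J$. Taking $v=z+t(u-z)$ in (3) gives $(1-t)\chi'(t)\le1$. Hence

$$B(u,z)\le\int_0^1\min\Big\{1+J,\frac1{1-t}\Big\}dt=1+\log(1+J)\le1+\log3+\log\Big(1+\frac J3\Big).\qquad□$$

**Theorem 4.4.** If $f$ is self-concordant and $\delta(u,z)\le1$, then $\Lambda(u,z)<16$. Consequently, for every barrier and all $(x,s,\mu)$ with $\delta\le1$,

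$$1-\delta\le\lambda_{\min}\le\lambda_{\max}\le\min\{1+4\delta,\,4\}.$$

**Proof.** Let $\Lambda=\Lambda(u,z)$, and choose $h$ with $\|h\|_u=\frac34$ and $\|h\|_z=\frac34\Lambda$. By the triangle inequality, the average of the two numbers $\|u\pm h-z\|_z$ is at least $\frac34\Lambda$. Apply (6) at $v=u\pm h$ with $\sigma=\frac18$. Since $\omega$ is convex and increasing, Lemmas 4.2 and 4.3 give

$$\omega\Big(\frac{21\Lambda}{32}\Big)\le\log8+1+\log3+\omega_*\Big(\frac34\Big)+\log16=\frac14+\log1536<7.6 .$$

On the other hand, $\omega(10.5)>8$. Therefore $\Lambda<16$, that is, $\lambda_{\max}<4$.

If $\delta\ge\frac34$, then $4\le1+4\delta$. If $\delta\le\frac34$, then Lemma 3.2 gives $\lambda_{\max}\le1/(1-\delta)\le1+4\delta$. The bound for $\lambda_{\min}$ follows from Lemma 3.2 when $\delta<1$, and it is trivial when $\delta=1$. □

## 5. Sharpness of the Threshold

The cancellation in Lemma 4.3 requires the coefficient of $\log(1+J)$ to be at most one. We now show that this restriction is real.

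### 5.1. A Function of Two Variables

Let $\Omega=(0,1)\times(-1,1)$, with coordinates $(t,q)$. For $R\ge2$ put $L=R^2-\log t$ and

$$f_R=f_0+\phi,\qquad f_0=-\log t-\log(1-t)-\log(1-q^2),\qquad\phi=\frac{R^3q^2}{L}.$$

Let $u=(e^{-R^3},0)$ and $z=(1/R,0)$.

**Lemma 5.1.** The Hessian of $f_R$ is positive definite. There are finite constants $C_R$ and $M_R$ such that, in the local norm of $f_R$,

$$|f_R'(v)[h]|\le C_R\|h\|_v,\qquad|f_R'''(v)[h,h,h]|\le2M_R\|h\|_v^3 .$$

As $R\to\infty$, one has $M_R\to1$, and the quantities (3) for $f_R$ satisfy $\delta(u,z)^2\le1+o(1)$ and $\Lambda(u,z)^2\ge R/4$.

**Proof.** For $h=(h_t,h_q)$ put $p=h_t/t$ and $\eta=h_q+qp/L$. The first three derivatives of $L$ along $h$ are $-p$, $p^2$ and $-2p^3$. Those of $\phi$ are

$$\phi'=R^3\Big(\frac{2q\eta}L-\frac{q^2p}{L^2}\Big),\qquad
\phi''=R^3\Big(\frac{2\eta^2}L-\frac{q^2p^2}{L^2}\Big),\qquad
\phi'''=\frac{R^3}{L^2}\big(6\eta^2p-6q\eta p^2+2q^2p^3\big).$$

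Define $Y,\rho\ge0$ by $Y^2=2R^3\eta^2/L$ and $\rho^2=f_0''[h,h]+Y^2$. Then $|p|\le\rho$ and $Y\le\rho$. Since $L\ge R^2$ and $|q|<1$,

$$|\phi'|\le\sqrt{2R}\,Y+\frac{|p|}R,\qquad f_R''[h,h]\ge\Big(1-\frac1R\Big)\rho^2,$$

$$|\phi'''|\le\frac{3Y^2|p|}{R^2}+\frac{5Yp^2}{R^{3/2}}+\frac{2|p|^3}R\le\frac{10}R\rho^3 .$$

The function $f_0$ is a logarithmic barrier with four terms, so $|f_0'[h]|\le2\rho$ and $|f_0'''[h,h,h]|\le2\rho^3$. This proves the derivative bounds, with $M_R=(1+5/R)(1-1/R)^{-3/2}$.

On the axis $q=0$ we have $\partial_q^2f_R=2+2R^3/L$. This is at least $R$ at $z$ and at most $4$ at $u$. Hence $\Lambda(u,z)^2\ge R/4$.

It remains to bound $\delta$. Write $t_0=e^{-R^3}$ and $t_1=1/R$. We have $q\,\partial_qf_R\ge0$, $\partial_qf_R(z)=0$ and

$$\partial_tf_R=-\frac\gamma t+\frac1{1-t},\qquad\gamma=1-\frac{R^3q^2}{L^2}\in(0,1].$$

For $v=(t,q)$ it follows that

$$\langle f_R'(v)-f_R'(z),u-v\rangle\le\Big(\frac1{t_1}-\frac\gamma t\Big)(t_0-t)+\Big(\frac1{1-t}-\frac1{1-t_1}\Big)(t_0-t).$$

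The first term is at most $1+t_0/t_1$. The second is positive only for $t_0<t<t_1$, where it is at most $t_1^2/(1-t_1)$. Thus $\delta(u,z)^2\le1+o(1)$. □

### 5.2. Passing to a Cone

The following construction is standard [4, 11]. We need to know that it almost preserves both the self-concordance constant and $\delta$.

**Lemma 5.2.** Fix $R$ and $M>M_R$. For all sufficiently large $N$, the function

$$F(v,\tau)=M^2\big(f_R(v/\tau)-N\log\tau\big)$$

is a barrier for $K_0=\{(t,q,\tau):0\le t\le\tau,\ |q|\le\tau\}$. At the points $(u,1)$ and $(z,1)$, its quantities (3) satisfy

$$\Lambda_F\ge\Lambda(u,z),\qquad\delta_F^2\le M^2\big(\delta(u,z)^2+O(1/N)\big).$$

**Proof.** Write $f=f_R$ and $G=F/M^2$. The function $G$ is logarithmically homogeneous. It tends to infinity at the boundary of $K_0$, because $f\ge f_0\ge0$. By homogeneity it suffices to examine its derivatives at $\tau=1$. Along the direction $(k+\eta v,\eta)$ at $(v,1)$ they are

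$$G''=\|k\|_v^2-2\eta f'(v)[k]+N\eta^2,$$

$$G'''=f'''(v)[k,k,k]-6\eta\|k\|_v^2+6\eta^2f'(v)[k]-2N\eta^3 .$$

Put $\rho^2=\|k\|_v^2+N\eta^2$. By Lemma 5.1, uniformly in the point and the direction,

$$G''=\big(1+O(N^{-1/2})\big)\rho^2,\qquad|G'''|\le\big(2M_R+O(N^{-1/2})\big)\rho^3 .$$

So $F$ is self-concordant for large $N$. Directions with $\eta=0$ give $\Lambda_F\ge\Lambda(u,z)$.

Put $\beta(v)=\langle f'(z),v-z\rangle$ and $\alpha(v)=\delta(u,z)^2+\beta(u)-\beta(v)$. Both functions are bounded on $\Omega$, and (3) gives $\langle f'(v),u-v\rangle\le\alpha(v)$. For large $N$ we obtain

$$\begin{aligned}
\big\langle G'(\tau v,\tau)-G'(z,1),\,(u,1)-(\tau v,\tau)\big\rangle
&\le2N-\beta(u)-\frac{N-\alpha(v)}\tau-\tau\big(N-\beta(v)\big)\\
&\le\delta(u,z)^2+\Big(\sqrt{N-\alpha(v)}-\sqrt{N-\beta(v)}\Big)^2,
\end{aligned}$$

where the second line is the arithmetic-geometric mean inequality. The last square is $O(1/N)$ uniformly in $v$. □

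**Theorem 5.3.** For every $\delta_0>1$ and every $C>0$, there are a barrier for $K_0$ and interior points $x\in K_0$, $s\in K_0^*$ such that, for $\mu=1$, one has $\delta\le\delta_0$ and $\lambda_{\max}\ge C$.

**Proof.** In Lemma 5.2 take $M=M_R+1/R$, $x=(u,1)$ and $s=-F'(z,1)$. By Lemma 5.1 we can choose $R$ so that $M\delta(u,z)<\delta_0$ and $R\ge4C^4$. Then we choose $N$ large enough. □

The barrier parameter in this theorem depends on $\delta_0$ and $C$.

## 6. Bounds at Any Distance from the Central Path

Unlike $\delta$, the measures $B$ and $J$ have no threshold.

**Lemma 6.1.** Let $f$ be self-concordant and $\Lambda=\Lambda(u,z)\ge1$. Then

$$\Lambda-\Lambda^{-1}-2\log\Lambda\le B(u,z).$$

**Proof.** Let $r=1-1/\Lambda$, and choose $h$ with $\|h\|_u=r$ and $\|h\|_z=r\Lambda=\Lambda-1$. The average of the two numbers $\|u\pm h-z\|_z$ is at least $\Lambda-1$. Part 3) of Lemma 2.1, the convexity of $\omega$ and (7) give

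$$\omega(\Lambda-1)\le\tfrac12\big(B(u+h,z)+B(u-h,z)\big)\le B(u,z)+\omega_*(1-1/\Lambda).$$

This is the required inequality. □

**Theorem 6.2.** Let $f$ be self-concordant, let $u,z\in\Omega$ be arbitrary, and put $J=J(u,z)$. Then

$$\frac{f''(u)}{2(1+J)^2}\preceq f''(z)\preceq2(1+J)^2f''(u). \tag{8}$$

In particular, $\lambda_{\max}^2$ and $\lambda_{\min}^{-2}$ are at most $\sqrt2(1+J)$ for every barrier. Moreover, if $\Lambda=\Lambda(u,z)\ge1$, then

$$\Lambda-1-\log\Lambda\le J. \tag{9}$$

**Proof.** Since $J$ is symmetric, for (8) it suffices to prove $\Lambda\le\sqrt2(1+J)$. We may assume that $\ell=\log\Lambda>0$. Put $a(t)=\|u-z\|_{z+t(u-z)}$. Taylor's formula gives

$$J=\int_0^1a^2\,dt,\qquad J-B(u,z)=\int_0^1t\,a^2\,dt .$$

By part 1) of Lemma 2.1, the derivative of $\log\|h\|_{z+t(u-z)}$ is at most $a(t)$ in absolute value. Hence $\ell\le\int_0^1a\,dt$, and in particular $\ell^2\le J$.

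Next use the Cauchy-Schwarz inequality with the weight $t+1/(\Lambda-1)$, whose reciprocal has integral $\ell$. It gives

$$\ell^2\le\ell\Big(J-B(u,z)+\frac J{\Lambda-1}\Big).$$

With Lemma 6.1 this becomes $J\Lambda/(\Lambda-1)\ge\Lambda-\Lambda^{-1}-\ell$, or equivalently

$$1+J\ge\Lambda-(1-e^{-\ell})(\ell+e^{-\ell}). \tag{10}$$

The last product equals $\ell+e^{-\ell}(1-e^{-\ell}-\ell)$, which is at most $\ell$. This proves (9).

Suppose that $\Lambda\le5$. The function $e^\ell/(1+\ell^2)$ is nondecreasing, so

$$\frac\Lambda{1+J}\le\frac{e^\ell}{1+\ell^2}\le\frac5{1+\log^25}<1.4 .$$

Suppose that $\Lambda\ge5$. By (10), $(1+J)/\Lambda\ge1-m(\ell)$, where $m(\ell)=e^{-\ell}(1-e^{-\ell})(\ell+e^{-\ell})$. On this range

$$\frac{m'}m=-1+\frac{e^{-\ell}}{1-e^{-\ell}}+\frac{1-e^{-\ell}}{\ell+e^{-\ell}}\le-1+\frac14+\frac1{\log5}<0 .$$

Thus $m(\ell)\le0.16(\log5+0.2)<0.29$, and $(1+J)/\Lambda>0.71>1/\sqrt2$. □

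For $f=-\log$ and $u=\Lambda z$ we have $J=\Lambda+\Lambda^{-1}-2$. So (9) is asymptotically exact as $\Lambda\to\infty$. The case $\Lambda=2$ shows that $\sqrt2$ cannot be replaced by a number below $4/3$.

## 7. A Primal-Dual Scaling for Every Barrier

From now on $\mu=\langle s,x\rangle/\vartheta$, $\tilde s=-F'(x)$ and $\tilde x=-F_*'(s)$. Then $J=\mu\langle\tilde s,\tilde x\rangle-\vartheta$. Following [15] and Section 2.4 in [1], let $\mathcal T(x,s;\xi)$ be the set of symmetric matrices $T$ such that

$$Tx=s,\qquad T\tilde x=\tilde s,\qquad\frac\mu{\xi(1+J)}F''(x)\preceq T\preceq\frac{\xi(1+J)}\mu F_*''(s)^{-1}. \tag{11}$$

The measure $\xi_F$ is the infimum of those $\xi$ for which this set is nonempty at all interior pairs. If the two equations are dropped, one obtains the relaxed measure $\check\xi_F$ of [1]. Theorem 6.2 gives at once $\check\xi_F\le\sqrt2$. We now restore the equations.

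Replacing $(s,T)$ by $(s/\mu,T/\mu)$ preserves $J$ and (11), so we may assume that $\mu=1$. Then $u=x$, $z=\tilde x$ and $F_*''(s)^{-1}=F''(z)$. By (2),

$$\langle s,x\rangle=\langle s,z\rangle=\langle\tilde s,x\rangle=\vartheta,\qquad\langle\tilde s,z\rangle=\vartheta+J. \tag{12}$$

**Lemma 7.1.** Let $\mu=1$, $h=\alpha x+\beta(x-z)$ and $k=\alpha s+\beta(s-\tilde s)$. Then $\langle k,h\rangle=\alpha^2\vartheta+\beta^2J$, and

$$\max\big\{\|h\|_x^2,\ (\|k\|_z^*)^2\big\}\le\tfrac74(1+J)\langle k,h\rangle .$$

**Proof.** The identity follows from (12). By (2) and (12), each of the two squared norms has the form $\alpha^2\vartheta-2\alpha\beta J+\beta^2a^2$, with $a=\|x-z\|_x$ or $a=\|s-\tilde s\|_z^*$. Lemma 2.2 gives $a^2\le\frac43J(1+J)$. It therefore suffices to show that the quadratic form

$$\tfrac14(3+7J)\vartheta\,\alpha^2+2J\alpha\beta+\tfrac5{12}J(1+J)\beta^2$$

is nonnegative. This holds because $\vartheta\ge1$ and $\frac5{48}(3+7J)(1+J)\ge\frac{50}{48}J\ge J$. □

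Low-rank updates that enforce the equations in (11) are used in [8, 15]. We take the smallest matrix above the lower bound in (11) that satisfies them, as in Krein's extension theory [6]. For $\mu=1$ and $x\ne z$, put $\kappa=5(1+J)$ and

$$W=[\,x\ \ z\,],\qquad Z=[\,s\ \ \tilde s\,]-\frac1\kappa F''(x)W,\qquad T=\frac1\kappa F''(x)+Z(W^TZ)^{-1}Z^T. \tag{13}$$

For $x=z$ put $T=F''(x)$. For general $\mu$, form $T$ at $(x,s/\mu)$ and multiply it by $\mu$.

**Theorem 7.2.** For every barrier $F$ and every interior pair $(x,s)$, this matrix $T$ is well defined and belongs to $\mathcal T(x,s;5)$. Hence $\xi_F\le5$.

**Proof.** We may assume that $\mu=1$ and $x\ne z$, since the case $x=z$ follows from (2). Then $J>0$.

For $\pi\in\mathbb R^2$, the vectors $h=W\pi$ and $k=[\,s\ \ \tilde s\,]\pi$ have the form in Lemma 7.1. The matrix $W^TZ$ is symmetric by (12). By that lemma,

$$\pi^TW^TZ\pi=\langle k,h\rangle-\|h\|_x^2/\kappa>0\qquad(\pi\neq0).$$

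Thus $T$ is well defined, $TW=[\,s\ \ \tilde s\,]$ and $T\succeq F''(x)/\kappa$.

It remains to prove $T\preceq\kappa F''(z)$. Choose coordinates in which $F''(z)=I$ and $F''(x)=diag(d_i^2)$, with $d_i>0$. Theorem 6.2 gives $d_i\le\sqrt2(1+J)$, so

$$\kappa-d_i\ge\tfrac72(1+J). \tag{14}$$

In particular $Q=\kappa F''(z)-F''(x)/\kappa\succ0$. We need $Z(W^TZ)^{-1}Z^T\preceq Q$. By Schur complements, this is equivalent to $Z^TQ^{-1}Z\preceq W^TZ$. With $h$ and $k$ as above,

$$\begin{aligned}
\pi^T(W^TZ-Z^TQ^{-1}Z)\pi
&=\sum_i\frac{(k_i-d_i^2h_i/\kappa)(\kappa h_i-k_i)}{\kappa-d_i^2/\kappa}\\
&=\langle k,h\rangle-\sum_i\frac{k_i^2+d_i^2h_i^2-2d_i^2k_ih_i/\kappa}{\kappa-d_i^2/\kappa}\\
&\ge\langle k,h\rangle-\sum_i\frac{k_i^2+d_i^2h_i^2}{\kappa-d_i}.
\end{aligned}$$

In the last step we used $2d_i|k_ih_i|\le k_i^2+d_i^2h_i^2$. By Lemma 7.1, the numerators in the last sum add up to at most $\frac72(1+J)\langle k,h\rangle$. By (14), the expression is nonnegative. □

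## 8. Iteration Bound

We insert this scaling in the potential-reduction method of [15]. The analysis follows [12, 15], and we include it to make the bound explicit. With $\mu=\langle s,x\rangle/\vartheta$, define

$$\Phi(x,s)=\sqrt\vartheta\log\langle s,x\rangle+B,\qquad B=F(x)+F_*(s)+\vartheta\log\mu+\vartheta\ge0 .$$

The search direction is the unique solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad T\Delta x+\Delta s=\mu\tilde s-\Big(1+\frac1{\sqrt\vartheta}\Big)s. \tag{15}$$

The algorithm is stated in Figure 1. It imposes no neighborhood of the central path.

---

**Input:**
a strictly feasible triple $(x,y,s)=(x^0,y^0,s^0)$;
an accuracy parameter $\varepsilon$, $0<\varepsilon<\langle s^0,x^0\rangle$.

**while** $\langle s,x\rangle>\varepsilon$ **do**
  form $T$ as in Section 7 and solve (15);
  take $\bar\alpha=1/\big((5+\sqrt5)(1+J)\big)$;
  choose $\alpha=\bar\alpha$, or any strictly feasible step size giving no larger value of $\Phi$;
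  $(x,y,s):=(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)$;
**end**

---

**Figure 1.** Primal-dual potential-reduction algorithm

**Lemma 8.1.** The step size $\bar\alpha$ is strictly feasible and decreases $\Phi$ by more than $1/13$.

**Proof.** Dividing $s$, $\Delta s$ and $T$ by $\mu$ changes $\Phi$ by a constant along the search line. So we may assume that $\mu=1$. Let $g=s/\sqrt\vartheta+(s-\tilde s)$. By the equations in (11), the gradients of $\Phi$ with respect to $x$ and $s$ are $g$ and $T^{-1}g$. Lemma 7.1 gives $\langle g,T^{-1}g\rangle=1+J$.

By (15), $T\Delta x+\Delta s=-g$ and $\langle\Delta s,\Delta x\rangle=0$. So the directional derivative of $\Phi$ is $-(1+J)$, and

$$\langle T\Delta x,\Delta x\rangle+\langle\Delta s,T^{-1}\Delta s\rangle=1+J .$$

Theorem 7.2 now gives $\|\Delta x\|_x^2+(\|\Delta s\|_z^*)^2\le5(1+J)^2$. Put $\rho=\sqrt5(1+J)\bar\alpha=1/(1+\sqrt5)$. Since $\rho<1$, the step is strictly feasible.

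The duality gap is affine along the search line, so its logarithm is concave. Also $\omega_*(a)+\omega_*(b)\le\omega_*(\sqrt{a^2+b^2})$, as the power series shows. By part 2) of Lemma 2.1, the change in $\Phi$ is at most

$$-\frac\rho{\sqrt5}+\omega_*(\rho)=-\omega\Big(\frac1{\sqrt5}\Big)<-0.077<-\frac1{13}.\qquad□$$

**Theorem 8.2.** Let $F$ be any barrier for $K$ with parameter $\vartheta$, and let $B^0$ be the value of $B$ at the strictly feasible initial pair. Then after at most

$$\Big\lceil13\Big(\sqrt\vartheta\log\frac{\langle s^0,x^0\rangle}\varepsilon+B^0\Big)\Big\rceil$$

iterations, the algorithm has feasible solutions of $(P)$ and $(D)$ with duality gap at most $\varepsilon$.

**Proof.** After $k$ iterations, Lemma 8.1 and $B\ge0$ give

$$\sqrt\vartheta\log\langle s,x\rangle\le\sqrt\vartheta\log\langle s^0,x^0\rangle+B^0-\frac k{13}.\qquad□$$

The order $\sqrt\vartheta$ was already known on general cones for other algorithms, such as those in [8, 11, 14]. What is new is that it holds for the scalings (11) with no neighborhood restriction and no curvature assumption. The general bound recorded in [1] for this class has order $\vartheta^{5/2}$.

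## 9. Concluding Remarks

Up to an absolute constant, the estimate (1) extends to all barriers on the region $\delta\le1$, and on no larger neighborhood $\delta\le\delta_0$. The classical measure $J$ controls the spectrum everywhere, and this yields uniformly good primal-dual scalings for all barriers.

Some questions remain. First, we do not know whether $\lambda_{\max}\le1+\delta$ holds for all barriers when $\delta\le1$. Second, the values for self-scaled barriers in [1], together with our results, give $\frac43\le\sup_F\check\xi_F\le\sqrt2$ and $\frac43\le\sup_F\xi_F\le5$, but we have not determined these suprema. Finally, the algorithm in Figure 1 needs a strictly feasible start and the gradient of $F_*$. It would be of interest to use the scaling (13) for long steps along the infeasible central path of [7].
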